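# Two Conservation Laws Suffice for the Cosine-loss Dynamics of Non-contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-contrastive methods such as BYOL and SimSiam learn from positive pairs alone, and a basic question is why they do not collapse. For a linear model with the cosine loss, Bao (2023) derived a sixth-order eigenvalue equation in the high-dimensional limit, and found that a stable non-collapsed equilibrium emerges in it whatever the weight decay. That derivation uses sub-Weibull tail bounds and a chain of Grönwall estimates, and locates the equilibria graphically after dropping one coefficient. We give a short elementary proof. One variance computation handles the normalization, two conservation laws control the trajectory, and Descartes' rule of signs finds the equilibria. The proof needs fewer assumptions and gives explicit bounds. It also shows that convergence to the equilibrium must be understood with the norms held fixed: the parameters themselves decay, while the normalized features do not depend on the weight decay except through a change of time.

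## 1 Introduction

Self-supervised learning trains an encoder to give similar outputs on two augmented views of an input. BYOL [Gri20] and SimSiam [CH21] do this without negative samples, so nothing in their loss visibly excludes a constant encoder. Tian, Chen and Ganguli [TCG21] explained their behavior in a linear model with the L2 loss. In that model, however, strong weight decay always forces collapse.

Bao [Bao23] studied the cosine loss, which normalizes the features before comparing them. That paper has no statement labeled as its main theorem. Its main result consists of three successive claims:

1. In the proportional limit, the drift of the gradient flow has a closed form [Bao23, Lemma 4].
2. With this drift, the eigenvalues follow a sixth-order equation [Bao23, §5.1–5.2].
3. This equation has Collapse, Acute and Stable regimes. As the norms shrink, a stable non-collapsed equilibrium appears, for every weight decay [Bao23, §5.2 and Appendix C].

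The first claim carries most of the work. Its proof uses twelve auxiliary lemmas, seven of which are Grönwall estimates along the trajectory. The third is argued from plots, with one coefficient set to zero.

We prove the three claims as Theorems 1–3, using no lemma of [Bao23]. The normalization error at any parameter value is bounded by the ratio of spectral to Frobenius norm of two matrices. Conservation laws keep the Frobenius norms large and reduce the control of the spectral norms to one scalar inequality (§4). The equilibria then follow from the signs of four coefficients, none of which is dropped (§5.2).

One assertion of [Bao23, §5.2] needs a correction, namely that an eigenvalue eventually converges to the stable equilibrium. We prove this for the scalar equation with the norms held fixed. It is false if read as convergence of an eigenvalue of the trained network to a positive limit. We prove that too, together with the form of non-collapse that does hold (§5.3).

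## 2 Related work

The linear model, the reduction to eigenvalues and the invariant parabola come from [TCG21]. The closed-form drift, the sixth-order equation and its regimes are due to [Bao23], and we know of no other proof of them. Halvagal, Laborieux and Zenke [HLZ23] studied the cosine loss with a closed-form predictor and found coupled eigenvalues with no preferred scale. Ponce et al. [PTHA25] removed spectral assumptions from several results of [TCG21] for the L2 loss.

Both of our conservation laws are known. The balance between adjacent linear layers appears in [ACH18, DHL18], and with weight decay and stop-gradient in [TCG21, Theorem 1]. Min et al. [MTVM21] used it to bound singular values along a whole trajectory. For scale-invariant losses, the decay of the norms is described in [Kun20], and the exchange of weight decay for a growing learning rate in [LA20]. See [DVB24] for the role of norms under the cosine loss.

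Lastly, one half of our trace inequality (Lemma 4) follows from the Powers–Størmer inequality [PS70], although we prove it directly. Our contribution is to combine these facts into a proof of Bao's result.

## 3 Model and loss functions

**Notations.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The nuclear norm dominates the other two. For a random variable, $\|X\|_{L^2}=(\mathbb E X^2)^{1/2}$.

**Model.** Draw $x_0\sim\mathcal N(0,I_d)$ and, given $x_0$, two independent views $x,x'\sim\mathcal N(x_0,\sigma^2I_d)$. The encoder is $\Phi\in\mathbb R^{h\times d}$ and the predictor is $W\in\mathbb R^{h\times h}$. Put
$$
r=\frac1{1+\sigma^2},\qquad \Psi=W\Phi,\qquad F=\Phi\Phi^\top,\qquad S=W^\top W .
$$
For $\Psi\ne0$, put
$$
N_\Phi=\|\Phi\|_{\mathrm F},\quad N_\Psi=\|\Psi\|_{\mathrm F},\quad A=\frac{\Phi}{N_\Phi},\quad B=\frac{\Psi}{N_\Psi},\quad N_\times=\operatorname{tr}(A^\top B)\in[-1,1].
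$$

**Loss functions.** The normalized target and prediction are $z'=\Phi x'/|\Phi x'|$ and $\omega=\Psi x/|\Psi x|$. The cosine loss is $-\mathbb E\langle\omega,z'\rangle$, with $z'$ treated as a constant in differentiation. We add the weight decay $\frac\rho2(\|W\|_{\mathrm F}^2+\|\Phi\|_{\mathrm F}^2)$, where $\rho>0$.

## 4 Non-contrastive dynamics in the proportional limit

The online branch depends on the parameters only through $\Psi$. By the chain rule, the *gradient flow* is
$$
\dot W=G\Phi^\top-\rho W,\qquad \dot\Phi=W^\top G-\rho\Phi,\qquad
G=\mathbb E\,\frac{(z'-\langle\omega,z'\rangle\omega)\,x^\top}{|\Psi x|}. \tag{1}
$$
The drift studied in [Bao23] is
$$
H=G\Psi^\top=\mathbb E\big[z'\omega^\top-\langle\omega,z'\rangle\,\omega\omega^\top\big].
$$
Its proposed closed form is
$$
\hat H=\hat G\Psi^\top,\qquad \hat G=\frac r{N_\Psi}\big(A-BA^\top B-BB^\top A-N_\times B\big). \tag{2}
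$$
For symmetric $W$, this is exactly the expression in [Bao23]:
$$
\hat H=r\left(\frac{FW}{N_\Phi N_\Psi}-\frac{2WFWFW}{N_\Phi N_\Psi^3}-\frac{N_\times WFW}{N_\Psi^2}\right).
$$

The *reduced flow* is (1) with $\hat G$ in place of $G$. For nonsingular $W$, it moves $(W,F)$ in the same way as substituting $\hat H$ for $H$ in [Bao23, Lemma 1]. (That lemma prints $W^\top\dot W$ where its proof derives $\dot WW^\top$.)

Statements about either flow refer to the times at which its solution is defined. Existence is taken for granted in [Bao23], and we discuss it in §A.3. The proofs for this section are in §B.

**Assumption 1 (Initialization).** For some $K\ge1$, we have $\|W(0)\|^2\le K$, $\|\Phi(0)\|^2\le K$ and $N_\Psi(0)^2\ge h/K$.

In [Bao23], the entries of $W(0)$ and $\Phi(0)$ are independent centered Gaussians with variances $1/h$ and $1/d$, and $d/h\to\alpha\in(0,\infty)$. Assumption 1 then holds with $K=(3+\alpha^{-1/2})^2$ and probability tending to one, whether or not $W(0)$ is symmetrized (§A.2). We do not assume that $W$ is symmetric in this section.

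We first factor out the weight decay. Let $\bar W=e^{\rho t}W$ and $\bar\Phi=e^{\rho t}\Phi$, and define $\bar\Psi,\bar F,\bar S$ from them. This rescaling does not change $A$, $B$, $H$ or $\hat H$.

**Lemma 1 (Conservation laws).** *Along the gradient flow, $\bar F-\bar S$ is a constant matrix $C$, and*
$$
\frac{d}{dt}\operatorname{tr}\bar F=\frac{d}{dt}\operatorname{tr}\bar S=2e^{2\rho t}\operatorname{tr}H,\qquad
\frac{d}{dt}\bar W\bar W^\top=e^{2\rho t}(H+H^\top).
$$
*The same holds along the reduced flow, with $\hat H$ for $H$. Moreover $\operatorname{tr}H=0$, so the gradient flow conserves $\operatorname{tr}\bar F$ and $\operatorname{tr}\bar S$.*

The next lemma involves no dynamics. It rests on the fact that $\hat H$ is the expectation defining $H$, with each norm replaced by its root mean square.

**Lemma 2 (Normalization error).** *Let $\Psi\neq0$ and $\varepsilon=\max(\|A\|,\|B\|)$. Then*
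$$
\|H-\hat H\|_*\le11\varepsilon,\qquad \|H+H^\top\|\le24\varepsilon^2 .
$$

It remains to keep $\varepsilon$ small. The conservation laws alone bound its denominators.

**Lemma 3 (Norms stay large).** *Under Assumption 1, the gradient flow satisfies $\|\bar\Phi\|_{\mathrm F},\|\bar\Psi\|_{\mathrm F}\ge\sqrt h/(2K^2)$ at all times.*

By Lemma 1, the numerators can grow only through $H+H^\top$, which is small while $\varepsilon$ is small. This gives the first claim.

**Theorem 1 (Closed form of the drift).** *Under Assumption 1, the gradient flow satisfies*
$$
\|H-\hat H\|_*\le\frac{66K^3}{\sqrt h}\qquad\text{whenever}\qquad e^{2\rho t}\le1+\frac{\rho h}{450K^5}.
$$
*In particular, for Gaussian initialization in the proportional limit, $H=\hat H+O_{\mathbb P}(h^{-1/2})$ uniformly on bounded time intervals.*

**Remark 1 (Range of time).** Remark 1 of [Bao23] notes that $h$ must grow exponentially with $\rho t$. The estimate it refers to vanishes only when $te^{2\rho t}=o(h)$. For large $h$, Theorem 1 covers all such times.

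**Remark 2 (Choice of norm).** In this range $\varepsilon=O(h^{-1/2})$, so $\hat H$ itself vanishes in spectral and Frobenius norm. The nuclear norm is more informative, because the first term of $\hat H$ satisfies $\|AB^\top\|_*\ge N_\Psi/(N_\Phi\|W\|)$, which stays bounded away from zero. The two quartic terms have nuclear norm $O(1/h)$, below the error bound. We keep them because they produce the sixth-order term of [Bao23].

## 5 Analysis of non-contrastive dynamics

### 5.1 Reduction to eigenvalues

In [Bao23], $W$ is assumed to be symmetric and to commute with $F$ at all times. It is enough to assume this at time zero.

**Theorem 2 (Eigenvalue dynamics).** *Consider the reduced flow.*

*(a) Suppose $W(0)$ is symmetric and commutes with $F(0)$. Then one fixed orthonormal basis diagonalizes $W(t)$ and $F(t)$ for all $t$. Their eigenvalues satisfy*
$$
\dot w_j=-D_j-\rho w_j,\qquad \dot f_j=-2w_jD_j-2\rho f_j,\qquad
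D_j=r\left(\frac{2f_j^2w_j^2}{N_\Phi N_\Psi^3}+\frac{N_\times f_jw_j}{N_\Psi^2}-\frac{f_j}{N_\Phi N_\Psi}\right),
$$
*and $f_j-w_j^2=c_je^{-2\rho t}$ for constants $c_j$. On the invariant parabola $f_j=w_j^2$, the eigenvalue $w=w_j$ solves the sixth-order equation*
$$
\dot w=w\,\big(q(w)-\rho\big),\qquad
q(w)=r\left(\frac{w}{N_\Phi N_\Psi}-\frac{N_\times w^2}{N_\Psi^2}-\frac{2w^5}{N_\Phi N_\Psi^3}\right). \tag{3}
$$

*(b) Suppose only that $W(t)$ is symmetric for all $t$. Then $\|FW-WF\|_{\mathrm F}=O(e^{-2\rho t})$.*

Part (b) gives the conclusion of [Bao23, Proposition 1] without its spectral hypothesis. The proof is in §B.

### 5.2 A stable equilibrium emerges for every weight decay

As in [Bao23], the *regime* of a parameter value is the phase portrait of (3) with $N_\Phi,N_\Psi,N_\times$ held at their current values. It is decided by
$$
\rho_*=\max_{w>0}q(w)>0 .
$$
We measure the size of the parameters by
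$$
R=\max(N_\Phi^2,N_\Psi),\qquad \delta=\frac{16\rho R}{3r}.
$$

**Theorem 3 (Regimes and emergence).** *Let $\rho>0$ be arbitrary.*

*(a) With the norms held fixed, (3) has exactly one negative equilibrium $w_-$. It is unstable, and solutions below it diverge to $-\infty$.*

- *Collapse regime, $\rho>\rho_*$. The only other equilibrium is $0$, and it attracts $(w_-,\infty)$.*
- *Acute regime, $\rho<\rho_*$. The other equilibria are $0<w_{\mathrm u}<w_{\mathrm s}$. The point $0$ attracts $(w_-,w_{\mathrm u})$, and $w_{\mathrm s}$ attracts $(w_{\mathrm u},\infty)$.*

*At $\rho=\rho_*$, the two positive equilibria merge into a double root. The threshold $\rho_*$ increases as $N_\Psi$ decreases and, if $N_\times\ge0$, as $N_\Phi$ decreases.*

*(b) If $\delta<1$, the regime is Acute and*
$$
w_{\mathrm u}\le\delta\,\min\big(w_{\mathrm s},\ \|W\|/2\big).
$$
*In particular, no trajectory can approach the origin while remaining in the Collapse regime.*

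*(c) Consider the gradient flow, or the reduced flow with $W(0)$ positive semidefinite and commuting with $F(0)$. Then*
$$
\delta(t)\le\delta_0e^{-2\rho t},\qquad \delta_0=\frac{16\rho}{3r}\max\big(\|W(0)\|_{\mathrm F}^2,\|\Phi(0)\|_{\mathrm F}^2\big).
$$
*Hence the regime is Acute at all times $t>(2\rho)^{-1}\log\delta_0$. Under Assumption 1, it is Collapse at $t=0$ once $h$ is large in terms of $K$ and $\rho$.*

The proof is in §C. The Stable regime of [Bao23] is the limiting picture in which $w_{\mathrm u}$ has merged with $0$. As noted there, it is never attained. Parts (b) and (c) show that it is approached exponentially fast, in the sense that $w_{\mathrm u}/w_{\mathrm s}\le\delta_0e^{-2\rho t}$. They also show that every eigenvalue above $\delta\|W\|/2$ lies in the basin of $w_{\mathrm s}$.

For the L2 loss, the scalar equation is $\dot w=w(w-w^2/r-\rho)$ [TCG21], and its threshold is the constant $r/4$. For the cosine loss, part (b) gives $\rho_*\ge3r/(16R)$, which exceeds any given $\rho$ once the norms are small.

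### 5.3 Weight decay shrinks the parameters but not the features

The equilibrium $w_{\mathrm s}$ moves with the norms, so Theorem 3 does not give the eigenvalues a positive limit.

**Proposition 1.** *Along both flows in Theorem 3(c), $\|W(t)\|_{\mathrm F}\le e^{-\rho t}\|W(0)\|_{\mathrm F}$, with equality for the gradient flow. Thus no eigenvalue converges to a nonzero limit as $t\to\infty$.*

*For the gradient flow, $(\bar W,\bar\Phi)$ solves (1) without weight decay in the time variable $s=(e^{2\rho t}-1)/(2\rho)$.*

The pairs $(W,\Phi)$ and $(\bar W,\bar\Phi)$ produce the same normalized features. These features therefore follow the same path for every $\rho$. By Lemma 3, neither $\bar\Phi$ nor $\bar\Psi$ approaches zero along that path. In this sense, feature normalization prevents complete collapse regardless of the regularization strength.

## 6 Conclusion and limitations

We derived the closed-form drift, the sixth-order equation and the emergence of its stable equilibrium from a variance bound, two conservation laws and a count of sign changes.

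Two limitations are shared with [Bao23]. First, we do not prove that the gradient flow exists for all time. Second, Theorem 1 compares vector fields, and we do not show that trajectories of the two flows stay close. The range in Theorem 1 and the emergence time in Theorem 3(c) both have $e^{2\rho t}$ of order $h$, but the latter has the larger constant. We make no claim about the accuracy of $\hat H$ at that time.

# Appendix

## A Technical lemmas

### A.1 A trace inequality

For a symmetric matrix $C$, let $\operatorname{tr}C_+$ be the sum of its positive eigenvalues.

**Lemma 4.** *Let $F,S$ be positive semidefinite $h\times h$ matrices with $\|F\|,\|S\|\le m$, and let $\tau=\operatorname{tr}F-\operatorname{tr}(F-S)_+$. Then*
$$
\tau^2/h\le\operatorname{tr}(FS)\le2m\tau .
$$

*Proof.* Work in an orthonormal basis in which $F-S=\operatorname{diag}(c_i)$, and let $\mu_i=\min(F_{ii},S_{ii})$. Then $\tau=\sum_i\mu_i$ and $|c_i|\le m$. We have
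$$
(FS)_{ii}=(S^2)_{ii}+c_iS_{ii}=(F^2)_{ii}-c_iF_{ii}.
$$
If $c_i\ge0$, then $\mu_i=S_{ii}$, and we use the first expression with $S_{ii}^2\le(S^2)_{ii}\le mS_{ii}$. If $c_i<0$, then $\mu_i=F_{ii}$, and we use the second in the same way. In both cases $\mu_i^2\le(FS)_{ii}\le2m\mu_i$. Sum over $i$ and apply Cauchy–Schwarz. ∎

### A.2 Gaussian initialization

An $n\times p$ standard Gaussian matrix has spectral norm at most $\sqrt n+\sqrt p+y$ with probability at least $1-e^{-y^2/2}$ [DS01, Theorem II.13]. Hence $\|W(0)\|\le3$ and $\|\Phi(0)\|\le2+\alpha^{-1/2}$ with probability tending to one.

By the law of large numbers, $\|W(0)\|_{\mathrm F}^2/h$ tends in probability to $1$, or to $1/2$ if $W(0)$ is replaced by its symmetric part. Given $W(0)$, the variable $N_\Psi(0)^2$ has mean $\|W(0)\|_{\mathrm F}^2$ and variance $2\|S(0)\|_{\mathrm F}^2/d\le2h\|W(0)\|^4/d$. By Chebyshev's inequality, $N_\Psi(0)^2\ge h/3$ with probability tending to one. This gives Assumption 1.

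### A.3 Existence of solutions

This subsection is not used in the estimates below. It shows that the gradient flow exists throughout the range of Theorem 1.

The derivative of the integrand of $G$ with respect to the parameters is locally $O(|x|^2/|\Psi x|^2+|x'|^2/|\Phi x'|^2)$. If the third singular value of a matrix $M$ is at least $\lambda>0$, then $\mathbb E[|x|^2/|Mx|^2]\le(d-2)/\lambda^2$, because $\mathbb E[1/\chi_3^2]=1$. So (1) is locally Lipschitz on the open set where $\operatorname{rank}\Psi\ge3$.

Let $h\ge108K^6$. The proof of Theorem 1 gives $\varepsilon^2\le1/3$, so the third singular value of $B$ is at least $(3h)^{-1/2}$. By Lemmas 1 and 3, the solution stays in a compact subset of that open set during the range of Theorem 1. It therefore exists on the whole range.

## B Deferred proofs

**Proof of Lemma 1.** By (1), $\dot{\bar W}=G\bar\Phi^\top$ and $\dot{\bar\Phi}=\bar W^\top G$. Therefore
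$$
\dot{\bar F}=\bar W^\top G\bar\Phi^\top+\bar\Phi G^\top\bar W=\dot{\bar S},\qquad
\frac{d}{dt}\bar W\bar W^\top=G\bar\Psi^\top+\bar\Psi G^\top=e^{2\rho t}(H+H^\top).
$$
The trace identity follows from $\operatorname{tr}\bar S=\operatorname{tr}\bar W\bar W^\top$. The same computation applies to $\hat G$. Finally, $\operatorname{tr}H=\mathbb E[\langle\omega,z'\rangle(1-|\omega|^2)]=0$. ∎

**Proof of Lemma 2.** Let $u=\sqrt r\,Ax'$ and $v=\sqrt r\,Bx$, so that $z'=u/|u|$ and $\omega=v/|v|$. These vectors are jointly Gaussian and centered, with
$$
\mathbb E\,uu^\top=AA^\top,\qquad \mathbb E\,vv^\top=BB^\top,\qquad \mathbb E\,uv^\top=rAB^\top .
$$
Isserlis' formula expresses a centered Gaussian fourth moment as the sum over its three pairings. It gives
$$
\mathbb E[\langle u,v\rangle vv^\top]=r\big(N_\times BB^\top+BA^\top BB^\top+BB^\top AB^\top\big).
$$
Comparing with (2), we get $\hat H=\mathbb E[uv^\top-\langle u,v\rangle vv^\top]$. Hence
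$$
H-\hat H=\mathbb E\Big[(1-|u||v|)\,z'\omega^\top-(1-|u||v|^3)\,\langle\omega,z'\rangle\,\omega\omega^\top\Big]. \tag{4}
$$

We have $\mathbb E|u|^2=1$ and $\operatorname{Var}|u|^2=2\|AA^\top\|_{\mathrm F}^2\le2\varepsilon^2\le2$. Thus
$$
\big\|1-|u|\big\|_{L^2}\le\big\|1-|u|^2\big\|_{L^2}\le\sqrt2\,\varepsilon,\qquad \mathbb E|u|^4\le3, \tag{5}
$$
and likewise for $v$. For $k\in\{1,3\}$,
$$
\big|1-|u||v|^k\big|\le\big|1-|u|\big|+|u|\,(1+|v|)\,\big|1-|v|^2\big| .
$$
By (5) and Cauchy–Schwarz, $\||u|(1+|v|)\|_{L^2}\le1+\sqrt3$, so the right side has mean at most $(2+\sqrt3)\sqrt2\,\varepsilon<5.5\varepsilon$. The matrices $z'\omega^\top$ and $\langle\omega,z'\rangle\omega\omega^\top$ have nuclear norm at most one. So (4) gives the first bound.

For the second bound, let $a$ be a unit vector. Since $|z'-u|=|1-|u||$ and $\|\langle a,u\rangle\|_{L^2}=|A^\top a|\le\varepsilon$, (5) gives $\|\langle a,z'\rangle\|_{L^2}\le(1+\sqrt2)\varepsilon$. The same holds for $\omega$. Therefore
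$$
|a^\top Ha|\le\mathbb E\big[|\langle a,z'\rangle\langle a,\omega\rangle|+\langle a,\omega\rangle^2\big]\le2(1+\sqrt2)^2\varepsilon^2\le12\varepsilon^2 . \qquad∎
$$

**Proof of Lemma 3.** By Lemma 1,
$$
\|\bar\Phi\|_{\mathrm F}^2=N_\Phi(0)^2\ge N_\Psi(0)^2/K\ge h/K^2 .
$$
By the same lemma, $\tau=\operatorname{tr}\bar F-\operatorname{tr}(\bar F-\bar S)_+$ is constant. Note that $\operatorname{tr}(\bar F\bar S)=\|\bar\Psi\|_{\mathrm F}^2$. The upper bound of Lemma 4 at time $0$ gives $\tau\ge h/(2K^2)$. Its lower bound at time $t$ gives $\|\bar\Psi\|_{\mathrm F}\ge\tau/\sqrt h\ge\sqrt h/(2K^2)$. ∎

**Proof of Theorem 1.** Let $m(t)=K+\|\bar W\|^2\ge1$. Since $\bar F=\bar S+C\preceq\bar S+F(0)$, we have $\|\bar\Phi\|^2\le m$. So $\|\bar\Phi\|$ and $\|\bar\Psi\|$ are both at most $m$, and Lemma 3 gives
$$
\varepsilon\le2K^2m/\sqrt h .
$$
In the stated range, $s=(e^{2\rho t}-1)/(2\rho)\le h/(900K^5)$. As long as $m\le3K$, we have $\varepsilon\le6K^3/\sqrt h$, and Lemmas 1 and 2 give
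$$
m(t)\le2K+24\int_0^te^{2\rho t'}\varepsilon(t')^2\,dt'\le2K+\frac{864K^6}{h}\,s<3K .
$$
By continuity, $m$ never reaches $3K$ in this range. Thus $\varepsilon\le6K^3/\sqrt h$ throughout, and Lemma 2 gives the bound. The Gaussian case follows from §A.2. ∎

**Proof of Theorem 2.** (a) The reduced flow gives the closed system
$$
\dot W=M-\rho W,\qquad \dot F=W^\top M+M^\top W-2\rho F,
$$
where
$$
M=\hat G\Phi^\top=r\left(\frac{F}{N_\Phi N_\Psi}-\frac{WFWF+WFW^\top F}{N_\Phi N_\Psi^3}-\frac{N_\times WF}{N_\Psi^2}\right).
$$
Here $N_\Phi^2=\operatorname{tr}F$, $N_\Psi^2=\operatorname{tr}(WFW^\top)$ and $N_\times=\operatorname{tr}(WF)/(N_\Phi N_\Psi)$, so the system is smooth while the norms are positive.

Fix a common orthonormal eigenbasis of $W(0)$ and $F(0)$. The vector field is tangent to the linear space of pairs that are diagonal in this basis. By uniqueness, the solution stays in that space. There $M=\operatorname{diag}(-D_j)$, which gives the equations for $w_j$ and $f_j$. The identity $f_j-w_j^2=c_je^{-2\rho t}$ is the diagonal of $\bar F-\bar S=C$. Substituting $f_j=w_j^2$ gives (3).

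(b) By Lemma 1, $F=W^2+e^{-2\rho t}C$, so
$$
FW-WF=e^{-2\rho t}(CW-WC).
$$
It remains to bound $W$. From (2),
$$
\operatorname{tr}\hat H=-2r\operatorname{tr}(A^\top BB^\top B), \tag{6}
$$
so $|\operatorname{tr}\hat H|\le2$. Lemma 1 then gives $\frac d{dt}\|W\|_{\mathrm F}^2\le4-2\rho\|W\|_{\mathrm F}^2$, and $W$ is bounded. ∎

## C Analysis of the bifurcation

The substitution $w=N_\Phi N_\Psi\,\xi$ turns $q$ into
$$
q=r\big(\xi-N_\times N_\Phi^2\,\xi^2-2N_\Phi^4N_\Psi^2\,\xi^5\big). \tag{7}
$$

**Proof of Theorem 3.** (a) In increasing degree, the coefficients of $q(w)-\rho$ have signs $(-,+,*,-)$, where $*$ depends on $N_\times$. Those of $q(-w)-\rho$ have signs $(-,-,*,+)$. Whatever $*$ is, the first sequence has two sign changes and the second has one. By Descartes' rule, $q-\rho$ has exactly one negative root and at most two positive roots, counted with multiplicity.

Now $q-\rho$ is negative at $0$ and near $+\infty$, and its maximum on $(0,\infty)$ is $\rho_*-\rho$. So it has no positive root if $\rho>\rho_*$, one double root if $\rho=\rho_*$, and two simple positive roots if $\rho<\rho_*$.

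Consequently, $w(q(w)-\rho)$ is positive on $(w_-,0)$ and, in the Acute regime, on $(w_{\mathrm u},w_{\mathrm s})$. It is negative at all other non-equilibrium points. This determines the basins. The monotonicity of $\rho_*$ holds because (7) is monotone in the stated way for each $\xi>0$.

(b) We have $N_\times N_\Phi^2\le R$ and $N_\Phi^4N_\Psi^2\le R^4$. Put $\xi=\eta/R$ in (7), with $0<\eta\le1/2$. Then
$$
q\ge\frac rR\,(\eta-\eta^2-2\eta^5)\ge\frac{3r\eta}{8R}=\frac{2\eta}{\delta}\,\rho .
$$
Let $\ell=N_\Phi N_\Psi/(2R)$. If $\delta<1$, the display shows that $q>\rho$ on $(\delta\ell,\ell]$. So the regime is Acute, $w_{\mathrm u}\le\delta\ell$ and $w_{\mathrm s}>\ell$. Finally, $\ell\le N_\Psi/(2N_\Phi)\le\|W\|/2$.

(c) For the gradient flow, $\operatorname{tr}H=0$. For the reduced flow, Theorem 2 gives
$$
\dot w_j=a_j(t)\,w_j+\frac{rf_j}{N_\Phi N_\Psi}
$$
with $a_j$ continuous and $f_j\ge0$. So $w_j$ stays nonnegative, and by (6),
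$$
\operatorname{tr}\hat H=-\frac{2r\sum_jf_j^2w_j^3}{N_\Phi N_\Psi^3}\le0 .
$$
In both cases Lemma 1 gives
$$
\|W(t)\|_{\mathrm F}\le e^{-\rho t}\|W(0)\|_{\mathrm F},\qquad N_\Phi(t)\le e^{-\rho t}N_\Phi(0), \tag{8}
$$
with equality for the gradient flow. Since $N_\Psi\le\|W\|_{\mathrm F}N_\Phi$, we get $\delta(t)\le\delta_0e^{-2\rho t}$.

At $t=0$, Assumption 1 gives $h/K^2\le N_\Phi^2\le Kh$ and $N_\Psi^2\ge h/K$. Putting $\xi=h^{-2/3}y$ in (7), we obtain
$$
\rho_*(0)\le h^{-1/3}\max_{y>0}\big(y+Ky^2-2K^{-5}y^5\big).
$$
This is less than $\rho$ for large $h$. ∎

**Proof of Proposition 1.** The first statement is (8). For the second, $G$ is homogeneous of degree $-2$ in $(W,\Phi)$, so $G(W,\Phi)=e^{2\rho t}G(\bar W,\bar\Phi)$. Since $ds/dt=e^{2\rho t}$, the equations $\dot{\bar W}=G\bar\Phi^\top$ and $\dot{\bar\Phi}=\bar W^\top G$ become (1) with $\rho=0$ in the time $s$. ∎

**Remark 3 (The reduced flow on the parabola).** With nonnegative eigenvalues on the parabola, emergence needs no existence assumption. There $N_\Phi^4/h\le N_\Psi^2\le N_\Phi^4$, so a solution can end only by $N_\Phi\to0$. In that case $\delta\to0$ as well.

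Some sign condition is necessary for the reduced flow. For $h=1$, the point $w=-\sqrt{2r/\rho}$, $f=w^2$ is stationary. Its threshold is $\rho_*=\frac\rho2\max_{y>0}(y+y^2-2y^5)<\rho$. So it stays in the Collapse regime forever, although its norms do not shrink.
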